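\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Full}{\texttt{Full-Eval}}
\newcommand{\Low}{\texttt{Low-Eval}}

\title{Full-low evaluation methods of near-optimal complexity\\ for non-smooth composite black boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full-low evaluation methods alternate between expensive iterations, which compute a finite-difference gradient, and cheap iterations, which do not. Berahas, Sohab, and Vicente proved an $\cO(\epsilon^{-2})$ bound for them on smooth functions, and conditional convergence, with no rate, on non-smooth ones.

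We extend the smooth rate to any convex Lipschitz function of $m$ smooth, possibly non-convex, functions of $n$ variables. Only the scalar value of the objective is observed. For a maximum of $m$ smooth functions, a randomized full-low evaluation method gets within $\cO(\epsilon)$ of a point having a Clarke subgradient of norm at most $\epsilon$ in $\cO(nm+(nm^{2/3}+m^2)\epsilon^{-2})$ evaluations. For a general outer function, the terms containing $n$ are the same up to logarithms.

The exponent $2/3$ is sharp. In high dimension, every randomized method using exact function values needs $\Omega((nm+nm^{2/3}\epsilon^{-2})/\log n)$ of them.
\end{abstract}

\section{Introduction}\label{sec:intro}

In derivative-free optimization (DFO)~\cite{CSV}, the objective is a black box and the cost of a method is the number of values it requests. When such an objective is non-smooth, the reason is often that several smooth quantities are merged into one number, by taking a worst case, a norm, or an exact penalty. We therefore study
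\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\; f(x)=H(F(x)),
\end{equation}
where $F:\R^n\to\R^m$ is smooth and $H:\R^m\to\R$ is convex and Lipschitz. An evaluation returns the number $f(x)$ and nothing else. The method sees neither $H$, nor $F(x)$, nor which components are active. We call $H(w)=\max_i w_i$ the \emph{max case}. For $m=1$ it is the smooth problem. The choice $H=\|\cdot\|_1$ gives the form of the piecewise smooth test problems of~\cite{MW}.

Throughout, $L$ is the smoothness constant of Assumption~\ref{ass:f} below, $\Delta$ bounds $f(x_0)-\inf f$, the tolerance is $\epsilon>0$, and
\[
T=1+L\Delta/\epsilon^2 .
\]

\subsection{Strengths and limits of the existing guarantees}

Berahas, Sohab, and Vicente~\cite{BSV} introduced full-low evaluation methods in order to treat smooth and non-smooth black boxes with one algorithm (see~\cite{RSV} for linear constraints). Their \Full{} iteration is a line search based on a finite-difference (FD) gradient, and their \Low{} iteration is a direct-search poll. If $\nabla f$ is Lipschitz, $\cO(\epsilon^{-2})$ successful \Full{} iterations produce a gradient of norm at most $\epsilon$~\cite[Theorem~3.1]{BSV}. The corresponding order of $nT$ evaluations is now known to be optimal in high dimension~\cite{XY,PTJ}. A single kink puts $f$ outside this theorem. One is then left with~\cite[Theorem~3.2]{BSV}, which gives a Clarke stationary limit point if the \Full{} iterations fail and the refining directions are dense.

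Rates for non-smooth black boxes come from other methods. Randomized smoothing needs $\cO(n\delta^{-1}\epsilon^{-3})$ values to find a $(\delta,\epsilon)$-Goldstein point of a Lipschitz function~\cite{KS}, which is $\cO(n\epsilon^{-4})$ for $\delta$ of the order of $\epsilon$. The order $\epsilon^{-4}$ also appears for weakly convex functions~\cite{PK}. One recovers $\epsilon^{-2}$ by solving proximal subproblems with the convex methods of~\cite{Pro,LSV}, but this takes $n^2T$ values up to logarithms.

Methods designed for~\eqref{eq:prob} use a richer oracle. Those in~\cite{HN,LMW,GJV,DG} know $H$ and observe the components of $F$. The best bound among them, $\cO(n\epsilon^{-2})$ evaluations of the vector $F$~\cite{DG}, amounts to $\cO(nm\epsilon^{-2})$ numbers. Bundle-level methods can exploit unknown smooth pieces~\cite{ZS,LZ}. They require subgradients, and their bounds carry the number of pieces as a factor. At $n$ values per subgradient, this again leads to the order $nmT$ in the max case.

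\subsection{A method that keeps the smooth rate in the presence of kinks}

Our main result (Theorem~\ref{th:main}) is that, in the max case,
\begin{equation}\label{eq:headline}
\cO\big(nm+(nm^{2/3}+m^2)\,T\big)
\end{equation}
values of $f$ suffice. For $m=1$ this is the smooth bound. For $1\ll m\ll n$, the coefficient of $T$ is of smaller order than both $nm$ and $n^2$. A similar bound holds for every $H$. Theorem~\ref{th:lower} shows that~\eqref{eq:headline} is optimal up to a factor $\log n$ when $n$ is large. To our knowledge, both bounds are new.

The method keeps the span of its recent FD gradients. \Low{} iterations search this subspace at a cost that does not depend on $n$. When they stall, they provide weights on the points they tried. A \Full{} iteration draws one of these points and adds its FD gradient to the subspace. In the max case, $m$ gradients describe all the pieces with error $\cO(q\epsilon)$ during $q$ consecutive steps, and correcting this error takes $\cO(q^2)$ gradients per step. The cost per step, $m/q+q^2$, is smallest for $q$ of the order of $m^{1/3}$.

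Several ingredients are borrowed. The same balance gives the exponent $2/3$ of variance reduction for smooth finite sums~\cite{AH,RHSPS}. There it can be lowered to $1/2$~\cite{FLLZ}, whereas here it cannot. Isolating the non-smoothness in a subspace is the idea of $\mathcal{VU}$-theory~\cite{LOS}, and restarted gradient subspaces are used for smooth functions in~\cite{PTJ}. Our \Low{} iteration is a center-of-gravity step~\cite{Lev}. Drawing vectors according to their squared distance from a subspace comes from~\cite{DRVW}, and differencing at a randomly perturbed point from~\cite{LSV}. The sources of the lower bound are given in Section~\ref{sec:lower}.

\subsection{Organization and notation}

Section~\ref{sec:method} describes the method, Section~\ref{sec:conv} analyzes it, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:end} discusses limitations. Norms are Euclidean, $\partial f$ is the Clarke subdifferential, and $\nabla F(x)\in\R^{n\times m}$ is the transposed Jacobian. The orthogonal projectors onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. From now on, $\cO(\cdot)$ hides absolute constants only.

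\section{A full-low evaluation method with a gradient subspace}\label{sec:method}

The method uses positive parameters $\delta,\theta,\rho,\nu,h$ and integers $M,K$, which are fixed in~\eqref{eq:par}. For a unit vector $e$, let
\[
D_hf(y;e)=\frac{f(y+he)-f(y)}{h}.
\]
The FD gradient is $\nabla_hf(y)=\sum_{i=1}^nD_hf(y;e_i)e_i$, where the $e_i$ are the coordinate vectors.

The state consists of an iterate $x$, a subspace $V$ with an orthonormal basis, and a bundle $\cB$ of rejected trial points $y_j=x+d_j+w_j$. Here $w_j$ is a small perturbation and $d_j$ lies in $B_V=\{d\in V:\|d\|\le\delta\}$. Each $j\in\cB$ defines an affine function on $V$, called a cut,
\[
c_j(d)=f(y_j)-f(x)+\tilde g_j^\top(d-d_j),\qquad \tilde g_j=\sum_{e}D_hf(y_j;e)\,e,
\]
where $e$ runs over the basis of $V$. A cut thus costs $\dim V$ evaluations. We write $g_j=\nabla_hf(y_j)$, although most of these vectors are never computed.

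The switch from \Low{} to \Full{} takes place when the cuts predict little decrease in the subspace, that is, when
\begin{equation}\label{eq:switch}
\min_{d\in B_V}\,\max_{j\in\cB}\,c_j(d)\;\ge\;-3\theta .
\end{equation}
This condition is false if $\cB$ is empty.

\begin{algorithm}[H]
\caption{Full-low evaluation with a gradient subspace}\label{alg:main}
\begin{algorithmic}[1]
\State Set $x=x_0$, $V=\{0\}$, and $\cB=\emptyset$.
\For{$k=1,\dots,K$}
\State \textbf{while} \eqref{eq:switch} is false, perform a \Low{} iteration.
\State Record $x_k=x$ and perform a \Full{} iteration.
\State If $|\cB|>m$, empty $\cB$.
\State If $k$ is a multiple of $40M$, \emph{restart}: set $V=\{0\}$ and empty $\cB$.
\EndFor
\State Return $\bar x=x_k$, with $k$ drawn uniformly from $\{1,\dots,K\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\Low{} iteration: search in the subspace}\label{alg:low}
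\begin{algorithmic}[1]
\State Let $d$ be the centroid of $\mathcal C=\{d'\in B_V: c_j(d')\le-2\theta\text{ for all }j\in\cB\}$.
\State Draw $w$ uniformly from $[-\rho,\rho]^n$ and evaluate $f$ at the trial point $y=x+d+w$.
\State If $f(y)\le f(x)-\theta$, the iteration is \emph{successful}: set $x=y$ and empty $\cB$.
\State Otherwise, add $y$ to $\cB$ and compute its cut.
\end{algorithmic}
\end{algorithm}

When~\eqref{eq:switch} holds, the minimax theorem provides weights $\alpha_j\ge0$, of sum one, such that
\begin{equation}\label{eq:weights}
\sum_{j\in\cB}\alpha_jc_j(d)\ge-3\theta\qquad\text{for all }d\in B_V.
\end{equation}
A point of small weight may still matter if its gradient is far from $V$. We estimate that distance with one random difference quotient per point.

\begin{algorithm}[H]
\caption{\Full{} iteration: enlarge the subspace (do nothing if $V=\R^n$)}\label{alg:full}
\begin{algorithmic}[1]
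\State Compute weights satisfying~\eqref{eq:weights}. Draw a standard Gaussian vector $\xi$ in $V^\perp$.
\State Draw $j\in\cB$ with probability proportional to $X_j=\alpha_j\big(|D_hf(y_j;\xi/\|\xi\|)|+\nu\big)^2$.
\State Compute $g_j=\nabla_hf(y_j)$ and replace $V$ by $V+\R g_j$.
\State If $V$ has grown, extend its basis and update each cut, using one evaluation per cut.
\end{algorithmic}
\end{algorithm}

\section{Convergence and rates of convergence}\label{sec:conv}

\subsection{Rates for composite functions}

The following assumption replaces the smoothness of $f$ required in~\cite[Theorem~3.1]{BSV}.

\begin{assumption}\label{ass:f}
The function $H$ is convex and Lipschitz, $F$ is continuously differentiable, and $f(x_0)-\inf f\le\Delta$. For every subgradient $\lambda$ of $H$ at any point, $\lambda^\top F$ has an $L$-Lipschitz gradient and $\|\nabla F(x_0)\lambda\|\le G_0$.
\end{assumption}

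In the max case, $L$ is a common Lipschitz constant of the gradients $\nabla F_i$. The chain rule~\cite[Theorem~2.3.10]{Cla} gives $\partial f(y)=\nabla F(y)\,\partial H(F(y))$. For $\lambda\in\partial H(F(y))$ we have $f(z)\ge f(y)+\lambda^\top(F(z)-F(y))$, and hence
\begin{equation}\label{eq:wc}
f(z)\ge f(y)+\bar g^\top(z-y)-\tfrac L2\|z-y\|^2\qquad\text{for all }y,z\text{ and }\bar g\in\partial f(y).
\end{equation}
Thus $f+\frac L2\|\cdot\|^2$ is convex. We use the standard stationarity measure for such functions~\cite{DD},
\[
\chi(x)=2L\|x-\hat x\|,\qquad \hat x=\operatorname*{argmin}_y\,\{f(y)+L\|y-x\|^2\}.
\]
Since $2L(x-\hat x)\in\partial f(\hat x)$,
\begin{equation}\label{eq:meaning}
\chi(x)\le\epsilon\quad\Longrightarrow\quad\|x-\hat x\|\le\frac{\epsilon}{2L}\quad\text{and}\quad\operatorname{dist}(0,\partial f(\hat x))\le\epsilon .
\end{equation}
If $\nabla f$ is $L$-Lipschitz, then $\|\nabla f(x)\|\le\frac32\chi(x)$.

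The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\kappa=\frac{\epsilon}{100},\quad \delta=\frac\kappa L,\quad \theta=10\kappa\delta,\quad S=\frac\Delta\theta,\quad G=G_0+20\epsilon T,\quad \ell=\Big\lceil\log_2\frac G\kappa\Big\rceil,\\
M=\begin{cases}m&\text{in the max case,}\\2m\ell&\text{in general,}\end{cases}\qquad K=\big\lceil60(M+M^{2/3}S)\big\rceil,\\
\rho=\frac{\kappa\delta}{G\sqrt n},\qquad \nu=\frac{\kappa}{2\sqrt n},\qquad h=\frac{\rho\kappa}{16000\,n^3G\ell MK}.
\end{gathered}
\end{equation}
Every perturbation satisfies $\|w\|\le\theta/(10G)\le\delta/2$. There are at most $S=1000(T-1)$ successful iterations, and each moves $x$ by at most $2\delta$. Consequently, all subgradients of $f$ within distance $3\delta$ of an iterate have norm at most $G_0+L(2S+3)\delta\le G$.

Call a trial point $y$ \emph{reliable} if
\[
|D_hf(y;e)-\bar g^\top e|\le\frac{\kappa}{4n}\qquad\text{for all }\bar g\in\partial f(y)\text{ and all unit vectors }e.
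\]
Section~\ref{sec:fd} shows that unreliable points are rare. If $y_j$ is reliable and $\bar g\in\partial f(y_j)$, both $\|g_j-\bar g\|$ and $\|\tilde g_j-P_V\bar g\|$ are at most $\nu/2$. Therefore, for all unit vectors $e$,
\begin{equation}\label{eq:err}
\|g_j-\bar g\|\le\nu,\qquad\|\tilde g_j-P_Vg_j\|\le\nu,\qquad|D_hf(y_j;e)-g_j^\top e|\le\nu,
\end{equation}
and $\|g_j\|,\|\tilde g_j\|\le2G$. An iteration is \emph{regular} if all trial points generated before it are reliable. We first compare the cuts with $f$.

\begin{lemma}\label{lem:cut}
Let Assumption~\ref{ass:f} hold. At a regular iteration, let $j\in\cB$.
\begin{itemize}
\item[(a)] If $d\in\R^n$ and $\|d\|\le\delta$, then $c_j(P_Vd)+g_j^\top P_V^\perp d\le f(x+d)-f(x)+\theta$.
\item[(b)] In the max case, if the iteration is a \Low{} one and some $F_i$ is active both at its trial point and at $y_j$, then it is successful.
\end{itemize}
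\end{lemma}

\begin{proof}
Let $\bar g\in\partial f(y_j)$ and $\mathcal L(d)=f(y_j)-f(x)+\bar g^\top(x+d-y_j)$. Since $d_j\in V$,
\[
c_j(P_Vd)+g_j^\top P_V^\perp d-\mathcal L(d)=(\tilde g_j-P_Vg_j)^\top(P_Vd-d_j)+(g_j-\bar g)^\top(d-d_j)+\bar g^\top w_j .
\]
By~\eqref{eq:err}, the right-hand side is at most $4\delta\nu+\theta/10\le0.3\,\theta$ in absolute value. Part~(a) follows from~\eqref{eq:wc}, because $\|x+d-y_j\|\le3\delta$ and $\frac L2(3\delta)^2=0.45\,\theta$.

For~(b), let $y=x+d+w$ be the trial point and take $\bar g=\nabla F_i(y_j)$. As $\|y-y_j\|\le3\delta$ and $d\in\mathcal C$,
\[
f(y)-f(x)=F_i(y)-f(x)\le\mathcal L(d)+\bar g^\top w+0.45\,\theta\le c_j(d)+0.85\,\theta\le-\theta.\qedhere
\]
\end{proof}

Next we bound the work done by \Low{}. A \emph{period} is a maximal sequence of iterations during which $x$ is fixed and no restart occurs. There are at most $1+S+K/(40M)$ periods.

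\begin{lemma}\label{lem:low}
Let Assumption~\ref{ass:f} hold. Algorithm~\ref{alg:main} always terminates. At most $100\ell M$ consecutive regular \Low{} iterations take place at the same $x$, and at most $200\ell MK$ take place overall. In the max case, $|\cB|\le m$ at the start of every regular iteration, and a period contains at most $m+1$ regular \Low{} iterations.
\end{lemma}

\begin{proof}
After an unsuccessful iteration, the new cut exceeds $-\theta$ at the centroid. If $V=\{0\}$, then~\eqref{eq:switch} becomes true. Otherwise we use Gr\"unbaum's inequality~\cite{Gru}: a half-space that misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

Suppose that $t$ consecutive unsuccessful iterations are followed by another regular \Low{} iteration. At that moment, all cuts are below $-3\theta$ at some $d_0\in B_V$. They are $2G$-Lipschitz, so $\mathcal C$ contains $d_0+s(B_V-d_0)$ with $s=\theta/(4G\delta)\ge2^{-\ell}$. Hence $2^{-\ell\dim V}\le(1-1/e)^t$, which gives $t\le2\ell\dim V\le80\ell M$. Each such sequence ends with a success or is followed by a \Full{} iteration, so there are at most $S+K\le2K$ of them. Without regularity the cuts are still $\sqrt n\,G$-Lipschitz, and the same argument proves termination.

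In the max case, Lemma~\ref{lem:cut}(b) shows that no two bundle points share an active component. Thus $|\cB|\le m$, and the bundle is never emptied inside a period.
\end{proof}

The next lemma is the central step. At a non-stationary iterate, a \Full{} iteration either finds a gradient far from $V$ or brings $V$ closer to a descent direction.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass:f} hold, and consider a regular \Full{} iteration with $\chi(x)>\epsilon$. Let $u=(\hat x-x)/\|\hat x-x\|$, let $g$ be the FD gradient computed, and let $V_+=V+\R g$. Conditionally on the past, for every $\tau>0$,
\[
\Prob\big(\|P_V^\perp g\|>\tau\big)+\frac{\tau^2}{100\kappa^2}\,\E\big[\|P_V^\perp u\|^2-\|P_{V_+}^\perp u\|^2\big]\;\ge\;\frac12 .
\]
\end{lemma}

\begin{proof}
The convex function $\phi=f+\frac L2\|\cdot-x\|^2$ has the subgradient $L(x-\hat x)$ at $\hat x$, so $\phi(\hat x)\le f(x)-L\|x-\hat x\|^2$. Since $\|x-\hat x\|>\epsilon/(2L)>\delta$, convexity yields
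\[
f(x+\delta u)\le\phi(x+\delta u)\le f(x)-\delta L\|x-\hat x\|\le f(x)-5\theta .
\]
Average Lemma~\ref{lem:cut}(a) at $d=\delta u$ with the weights $\alpha_j$, and use~\eqref{eq:weights} at $\delta P_Vu$. This gives $\sum_j\alpha_jg_j^\top P_V^\perp u\le-\theta/\delta=-10\kappa$. With $r_j=\|P_V^\perp g_j\|$, we obtain
\begin{equation}\label{eq:sep}
\sigma^2:=\sum_j\alpha_jr_j^2\;\ge\;\sum_j\alpha_j(g_j^\top P_V^\perp u)^2\;\ge\;100\kappa^2 .
\end{equation}
In particular, $V\ne\R^n$.

Let $Y_j=\|\xi\|^2X_j$ and $Y=\sum_jY_j$. By~\eqref{eq:err},
\[
\alpha_j(g_j^\top\xi)^2\le Y_j\le\alpha_j\big(|g_j^\top\xi|+2\nu\|\xi\|\big)^2 .
\]
Thus $(\E\sqrt{Y_j})^2\ge\frac2\pi\alpha_jr_j^2$, and Minkowski's inequality gives $\E Y\le(\sigma+2\nu\sqrt n)^2=(\sigma+\kappa)^2\le1.21\sigma^2$. By the Cauchy--Schwarz inequality, $j$ is drawn with probability
\[
\E\Big[\frac{Y_j}{Y}\Big]\ge\frac{(\E\sqrt{Y_j})^2}{\E Y}\ge\frac{\alpha_jr_j^2}{2\sigma^2}.
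\]
Summing over the indices with $r_j>\tau$ shows that the probability in the statement is at least $\frac12(1-\tau^2/\sigma^2)$. Drawing an index with $r_j>0$ reduces $\|P_V^\perp u\|^2$ by $(g_j^\top P_V^\perp u)^2/r_j^2$. By~\eqref{eq:sep}, the expected reduction is at least $50\kappa^2/\sigma^2$. The two bounds combine to give the result.
\end{proof}

It remains to show that gradients far from $V$ are scarce. Let $q=\lfloor M^{1/3}\rfloor$. Split the run into \emph{blocks} by cutting it at every restart and after every $q$-th successful iteration. Call a \Full{} iteration \emph{novel} if its gradient satisfies $\|P_V^\perp g\|>6q\kappa$.

\begin{lemma}\label{lem:novel}
Under Assumption~\ref{ass:f}, a block contains at most $M$ regular novel iterations.
\end{lemma}

\begin{proof}
Let $g^1,\dots,g^N$ be their gradients, let $x'$ be the first iterate of the block, and put $\beta=3q\kappa$. Each $g^i$ is at distance more than $2\beta$ from the span of the preceding ones. It is computed at a point $y^i$ within $2q\delta$ of $x'$. By~\eqref{eq:err}, for any $\lambda^i\in\partial H(F(y^i))$,
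\begin{equation}\label{eq:stale}
\|g^i-\nabla F(x')\lambda^i\|\le\nu+2qL\delta\le\beta .
\end{equation}
In the max case, take each $\lambda^i$ to be a coordinate vector. By~\eqref{eq:stale} these vectors are distinct, so $N\le m$.

In general, suppose $N>m$, and let $s_1\ge\dots\ge s_N$ be the singular values of $[g^1\cdots g^N]$. Gram--Schmidt orthogonalization shows that $\prod_is_i^2>(2\beta)^{2N}$. By~\eqref{eq:stale}, the matrix is within Frobenius distance $\sqrt N\beta$ of a matrix of rank at most $m$, whence $\sum_{i>m}s_i^2/\beta^2\le N$. Also $\sum_{i\le m}s_i^2/(2G)^2\le N$. These $N$ ratios have mean at most $2$, so their product is at most $2^N$. Hence
\[
(2\beta)^{2N}<2^N(2G)^{2m}\beta^{2N-2m}.
\]
It follows that $2^N<(2G/\beta)^{2m}\le2^{2m\ell}$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:f} hold. With probability at least $2/3$, Algorithm~\ref{alg:main} returns a point with $\chi(\bar x)\le\epsilon$, and the number of evaluations of $f$ is
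\begin{align*}
&\cO\big(nm+(nm^{2/3}+m^2)\,T\big)&&\text{in the max case,}\\
&\cO\big((n+m^2\ell^3)\,(m\ell+(m\ell)^{2/3}\,T)\big)&&\text{in general,}
\end{align*}
where $\ell=\cO(\log(1+T+G_0/\epsilon))$.
\end{theorem}

\begin{proof}
Let $I_k=1$ if the $k$-th \Full{} iteration is regular and $\chi(x_k)>\epsilon$, and $I_k=0$ otherwise. This variable is determined before the iteration starts. Apply Lemma~\ref{lem:key} with $\tau=6q\kappa$, multiply by $I_k$, take expectations, and sum over $k$.

By Lemma~\ref{lem:novel}, each of the at most $1+S/q+K/(40M)$ blocks contributes at most $M$ novel iterations. During a period, $u$ is fixed and $V$ only grows, so the reductions of $\|P_V^\perp u\|^2$ add up to at most $1$. Since $M^{1/3}/2\le q\le M^{1/3}$,
\[
\frac12\sum_{k=1}^K\E I_k\le M\Big(1+\frac Sq+\frac K{40M}\Big)+q^2\Big(1+S+\frac K{40M}\Big)\le2M+3M^{2/3}S+\frac K{20}\le\frac K{10}.
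\]
The event that all trial points are reliable and $\chi(\bar x)>\epsilon$ therefore has probability at most $1/5$. The first unreliable point, if there is one, arises at a regular iteration. By Lemma~\ref{lem:low} and Proposition~\ref{prop:fd} below, this happens with probability at most $1/10$. So, with probability at least $7/10$, all iterations are regular and $\chi(\bar x)\le\epsilon$.

We count evaluations on that event. A \Low{} iteration uses at most $1+40M$, and a \Full{} iteration at most $n+2|\cB|$. By Lemma~\ref{lem:low}, $|\cB|\le m+100\ell M$, and the total is $\cO((n+\ell M^2)K)$. In the max case there are $\cO(T)$ periods, each with at most $m+1$ \Low{} iterations, and the total is $\cO(m^2T+(n+m)K)$. Finally, $K=\cO(M+M^{2/3}T)$.
\end{proof}

\begin{remark}
In the max case, the theorem says that $K$ \Full{} iterations reach the accuracy $\cO(m^{1/3}\sqrt{L\Delta/K})$, once $K$ exceeds a constant multiple of $m$. For $m=1$ this is the $K^{-1/2}$ rate of~\cite[Theorem~3.1]{BSV}, with no logarithmic loss. If, as there, one measures the best iterate, $r$ independent runs reduce the failure probability to $3^{-r}$.
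\end{remark}

\subsection{Convergence to a Clarke stationary point}

For the class~\eqref{eq:prob}, we obtain the conclusion of~\cite[Theorem~3.2]{BSV} with no hypothesis on the failure of \Full{} or on the density of directions.

\begin{theorem}
Let Assumption~\ref{ass:f} hold. Put $\bar x^0=x_0$, and let $\bar x^i$ be the output of Algorithm~\ref{alg:main} started at $\bar x^{i-1}$, with $\epsilon=2^{-i}$ and with $G_0+L\|\bar x^{i-1}-x_0\|$ in place of $G_0$. Almost surely, if $\{\bar x^i\}$ is bounded, it has a Clarke stationary limit point.
\end{theorem}

\begin{proof}
The objective never increases, so Theorem~\ref{th:main} applies to every run. Given the earlier runs, $\chi(\bar x^i)\le2^{-i}$ has probability at least $2/3$. Almost surely, it thus holds for infinitely many $i$. Take a convergent subsequence of these points. By~\eqref{eq:meaning} and the closedness of the graph of $\partial f$, its limit $x_*$ satisfies $0\in\partial f(x_*)$.
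\end{proof}

\subsection{More on finite differences (reliability of the trial points)}\label{sec:fd}

A difference quotient across a kink can be far from any useful derivative. The perturbation in Algorithm~\ref{alg:low} makes this unlikely. The argument is a variant of one in~\cite{LSV}.

\begin{proposition}\label{prop:fd}
Let Assumption~\ref{ass:f} hold. Conditionally on the past, a trial point is unreliable with probability at most $1/(2000\,\ell MK)$.
\end{proposition}

\begin{proof}
Let $y$ be the trial point, $\bar g\in\partial f(y)$, and $s=\sqrt n\,h\le\rho$. By~\eqref{eq:wc}, the function $\phi(v)=f(y+v)-f(y)-\bar g^\top v+\frac L2\|v\|^2$ is convex and non-negative. The quantity
\[
Q=\sum_{i=1}^n\big[\phi(se_i)+\phi(-se_i)\big]=nLs^2+\sum_{i=1}^n\big[f(y+se_i)-2f(y)+f(y-se_i)\big]
\]
does not depend on $\bar g$. The convex hull of the points $\pm se_i$ contains the ball of radius $h$. Hence, for every unit vector $e$, we have $0\le\phi(he)\le Q$, and so
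\[
-Lh/2\le D_hf(y;e)-\bar g^\top e\le Q/h .
\]
As $Lh/2\le\kappa/(4n)$, the point is reliable whenever $Q\le\kappa h/(4n)$.

Fix all coordinates of $w$ except $w_i=r$, and let $a(r)=f(y+se_i)-f(y)$, so that $|a|\le Gs$. The mean over $r$ of the $i$-th second difference is
\[
\frac1{2\rho}\int_{-\rho}^{\rho}\big(a(r)-a(r-s)\big)\,dr=\frac1{2\rho}\Big(\int_{\rho-s}^{\rho}a-\int_{-\rho-s}^{-\rho}a\Big)\le\frac{Gs^2}{\rho}.
\]
Since $L\rho\le G$, we get $\E Q\le2n^2Gh^2/\rho$. Markov's inequality bounds the failure probability by $8n^3Gh/(\rho\kappa)$, which is the stated number.
\end{proof}

\section{Optimality of the rate}\label{sec:lower}

We now allow arbitrary measurable randomized algorithms. They may query exact values anywhere and return any point.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $T\ge C$, $n\ge Cm^2T^2$, and $G_0\ge C\sqrt m\,\epsilon$. Suppose that an algorithm uses at most $N$ evaluations and returns a point with $\chi\le\epsilon$, with probability at least $2/3$, for every maximum of $m$ functions satisfying Assumption~\ref{ass:f}. Then
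\[
N\;\ge\;c\,\frac{nm+nm^{2/3}\,T}{\log n}.
\]
\end{theorem}

In this range $m^2\le n$, so Theorems~\ref{th:main} and~\ref{th:lower} differ by a factor $\cO(\log n)$.

The proof uses a randomly rotated chain, as in Carmon, Duchi, Hinder, and Sidford~\cite{CDHS}. Following Xia and Yuan~\cite{XY}, each link is guarded by a gate that opens only when a direction has been found in a separate block of variables. Here that direction is hidden in a maximum of random linear functions, the instance used for convex problems by Zhang, Zhang, Qi, and Lin~\cite{ZZQL}. Lemma~\ref{lem:one} adapts their result and their idea of following the posterior mean. The new element is a clock variable, which lets each smooth piece be reused with fresh random data.

Apart from $n,m,T,L,\Delta,G_0,\epsilon$, and $\chi$, the notation of this section is local to it.

\subsection{The cost of one hidden direction}

Let $v_1,\dots,v_k$ be independent $\mathcal N(0,I_d/d)$ vectors, and let $u=k^{-1/2}\sum_iv_i$. Consider a deterministic procedure with at most $N$ rounds. In each round it chooses, adaptively, $x\in\R^d$ and $\tau\in[-\infty,\infty]$. If $\min_iv_i^\top x<\tau$, the round is a \emph{hit}, and the procedure learns this minimum and the first index attaining it. Otherwise it learns only that there was no hit. It stops, at the latest, after its $W$-th hit, where $W\ge1$.

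\begin{lemma}\label{lem:one}
The probability that $u^\top x>\|x\|/2$ in some round is at most
\[
\frac{128\,W\log(Nk+1)}{kd}+Ne^{-d/32}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_j$ be generated by the first $j$ answers, and let $\bar u_j=\E[u\mid\mathcal F_j]$. An answer imposes at most one linear equation or inequality on each $v_i$ separately. By induction, the $v_i$ are independent given $\mathcal F_j$, and each has a density proportional to $e^{-d\|v\|^2/2}$ on a convex subset of an affine subspace.

By the Brascamp--Lieb inequality~\cite{BL}, a density equal to $e^{-d\|v\|^2/2}$ times a log-concave function has covariance at most $I/d$. Applying this to the exponential tilts of each conditional law gives $\E[e^{y^\top(u-\bar u_j)}\mid\mathcal F_j]\le e^{\|y\|^2/(2d)}$ for all $y$. So, in round $j+1$, the event $(u-\bar u_j)^\top x>\|x\|/4$ has probability at most $e^{-d/32}$. By Doob's inequality, $\max_j\|\bar u_j\|\ge1/4$ has probability at most $16\,\E\|\bar u_N\|^2$. It remains to bound this expectation.

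Let $Z=\sqrt d\,(v_1,\dots,v_k)$, a standard Gaussian vector, and let $\bar Z$ and $\bar v_i$ be conditional means given $\mathcal F_N$. Conditional independence gives $\E[\bar v_i^\top\bar v_{i'}]=\E[v_i^\top v_{i'}]=0$ for $i\ne i'$. With $e=\bar Z/\|\bar Z\|$ (a fixed unit vector if $\bar Z=0$), Jensen's inequality yields
\[
kd\;\E\|\bar u_N\|^2=\E\|\bar Z\|^2\le\E(e^\top Z)^2 .
\]

A \emph{pattern} lists the rounds that are hits and their indices. There are at most $(Nk+1)^W$ patterns. Extend the procedure and the map from answers to $e$ measurably to all sequences of answers. For a fixed pattern $\pi$, run the procedure as if the hits were those of $\pi$, reporting $v_i^\top x$ for the prescribed index $i$, and let $e_\pi$ be the resulting unit vector. Together with $e_\pi^\top Z$, this makes at most $W+1$ adaptively chosen linear measurements of $Z$. After Gram--Schmidt orthonormalization they become independent standard normal variables. Hence $(e_\pi^\top Z)^2$ is bounded by a chi-square variable with $W+1$ degrees of freedom, and $\E\exp((e_\pi^\top Z)^2/4)\le2^{(W+1)/2}$. Since $e=e_\pi$ for the true pattern,
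\[
\E(e^\top Z)^2\le4\log\big((Nk+1)^W2^{(W+1)/2}\big)\le8W\log(Nk+1).\qedhere
\]
\end{proof}

\subsection{A chain that reuses its pieces}

Let $q=\lfloor(m/2)^{1/3}\rfloor$, $k=q^2$, and $d=\lfloor(n-1)/2\rfloor$, and let $1\le J\le T$ be an integer. The variables are $(t,x,z)\in\R\times\R^d\times\R^{n-1-d}$, and the starting point is the origin. For $s=1,\dots,J$ and $i=1,\dots,k$, draw independent vectors $v_{s,i}\sim\mathcal N(0,I_d/d)$, and put $u_s=q^{-1}\sum_iv_{s,i}$. Independently, draw a uniformly random orthonormal family $a_1,\dots,a_J$ in the space of $z$. Write $z_s=a_s^\top z$, with the conventions $z_0=1$ and $z_{J+1}=0$.

Let $\zeta=10^{-3}$, and let $\mathcal E$ be the event that the Gram matrix of the $v_{s,i}$ is within Frobenius distance $\zeta/q$ of the identity. The expected squared distance is at most $2(kJ)^2/d$, so $\Prob(\mathcal E)\ge0.9$ when $n\ge Cm^2T^2$ and $C$ is large. On $\mathcal E$,
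\begin{equation}\label{eq:gram}
\|v_{s,i}\|^2\le2,\quad\big|\|u_s\|^2-1\big|\le\zeta,\quad\big|q\,v_{s',i}^\top u_s-\mathbf 1_{s=s'}\big|\le\zeta,\quad\sum_s(u_s^\top x)^2\le2\|x\|^2 .
\end{equation}

Fix a non-decreasing $C^2$ function $\Psi$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\Phi(r)=2+\arctan r$ and $b(r)=1-\Psi(4r^2)$, so that $b(0)=1$ and $b(r)=0$ for $|r|\ge\frac12$. Fix a bounded $C^2$ function $\omega$ with $\omega(r)=r$ on $[-2,2]$, $0\le\omega'\le1$, and $|\omega''|\le\frac14$. For each residue $r$ modulo $q$ and each $i\le k$, define
\[
\psi_{r,i}(t,x)=\sum_{s\equiv r}\Big[2b(t-s)-q^2\,b\Big(\frac{t-s}q\Big)\,\omega\Big(\frac{v_{s,i}^\top x}q\Big)\Big],\qquad\varphi_t(x)=\tfrac12\|x\|^2+\max_{r,i}\psi_{r,i}(t,x).
\]
The term of index $s$ vanishes unless $|t-s|<q/2$, so at most one term of each sum is non-zero. The gates, the chain, a counter, and a cutoff are
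\begin{gather*}
\Theta_s(x)=\Psi\big(4u_s^\top x-2\|x\|^2\big),\qquad
B(x,z)=\sum_{s=1}^J\big[\Theta_s(x)\Psi(z_{s-1})+\Psi(z_s)+\Psi(z_{s+1})\big]\Phi(z_s),\\
\Sigma(z)=1+\sum_{s=1}^J\Psi(z_s-1),\qquad\Gamma(z)=1-\Psi(\|z\|^2/R^2),
\end{gather*}
where $R\ge\sqrt J$. The hard function is
\begin{equation}\label{eq:hard}
f(t,x,z)=\varphi_t(x)+\tfrac\mu2\|z\|^2-\gamma\,\Gamma(z)B(x,z)+A\max\{-t,\;t-2\Gamma(z)\Sigma(z)\}.
\end{equation}
The last term ties the clock $t$ to the counter. At time $s$, the first term pulls $x$ towards $u_s$. This opens gate $s$, which lets $z_s$ grow and advances the counter.

To choose the constants, note first that $\frac14+\|x\|^2\ge\|x\|$, and so
\begin{equation}\label{eq:gate}
\Theta_s(x)\ne0\quad\Longrightarrow\quad u_s^\top x>\|x\|/2\quad\text{and}\quad\|x\|\le2\|u_s\| .
\end{equation}
The same conclusion holds wherever a derivative of $\Theta_s$ is non-zero. On $\mathcal E$, by~\eqref{eq:gram}, this concerns at most eight indices $s$ at any $x$. The Hessians of $B$ and $\Sigma$ with respect to $(z_1,\dots,z_J)$ are tridiagonal with bounded entries. Moreover, $\|\nabla\Gamma\|=\cO(1/R)$ and $\|\nabla^2\Gamma\|=\cO(1/R^2)$. By the product rule, there is an absolute constant $C_0\ge1$, valid for all $R\ge\sqrt J$, such that on $\mathcal E$ both $U=\Gamma B$ and $U=\Gamma\Sigma$ satisfy
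\begin{equation}\label{eq:U}
0\le U\le C_0J,\qquad\|\nabla_xU\|\le C_0,\qquad\|\nabla_zU\|\le C_0\sqrt J,\qquad\|\nabla^2U\|\le C_0 .
\end{equation}
We set
\[
A=17\|b'\|_\infty+2,\qquad\gamma=\frac1{10C_0},\qquad\mu=\frac\gamma{20},\qquad R=\frac2\mu\big(1+(\gamma+2A)C_0\big)\sqrt J .
\]

\begin{lemma}\label{lem:geo}
On $\mathcal E$, the function~\eqref{eq:hard} is a maximum of $2q^3\le m$ functions whose gradients are $L_0$-Lipschitz, for an absolute constant $L_0\ge1$, and have norm $\cO(q)$ at the origin. Moreover, $f(0)-\inf f=\cO(J)$. If $\operatorname{dist}(0,\partial f(t,x,z))\le\mu$, then $\|z\|\le R/2$ and $z_J>2$.
\end{lemma}

\begin{proof}
The two maxima have $qk$ and $2$ terms. The Hessian of $\psi_{r,i}$ is bounded by an absolute constant, since two differentiations cancel the factor $q^2$. With~\eqref{eq:U}, this gives $L_0$. At the origin, $\|\nabla\psi_{r,i}\|=\cO(q)$, while the gradients of $\Gamma B$ and $\Gamma\Sigma$ vanish.

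\emph{The function $\varphi_t$.} Since $\|\nabla_{xx}^2\psi_{r,i}\|\le\frac12$, the function $\varphi_t$ is $\frac12$-strongly convex. Let $x_t$ be its minimizer. We have $q^2\omega(v_{s,i}^\top x/q)\le q\,v_{s,i}^\top x+\frac14\|x\|^2$, and the mean over $i$ of $q\,v_{s,i}$ is $u_s$. Bounding the maximum below by a mean over $i$ gives
\[
\varphi_t(x)\ge\tfrac14\|x\|^2-2\|x\|\ge-4 .
\]
As $\varphi_t(0)\le2$, it follows that $\|x_t\|\le9$. It also follows that $f\ge-4-(\gamma+A)C_0J$, whereas $f(0)\le2$.

Now let $t=s\in\{1,\dots,J\}$. By~\eqref{eq:gram}, $\psi_{r,i}(s,u_s)$ is within $\zeta$ of $1$ if $r\equiv s$, and within $\zeta$ of $0$ otherwise. For $r\equiv s$, the function $\bar\varphi(x)=\frac12\|x\|^2+k^{-1}\sum_i\psi_{r,i}(s,x)$ is $\frac12$-strongly convex, lies below $\varphi_s$, and has zero gradient at $u_s$. Hence
\begin{equation}\label{eq:xs}
\tfrac14\|x_s-u_s\|^2\le\bar\varphi(x_s)-\bar\varphi(u_s)\le\varphi_s(u_s)-\bar\varphi(u_s)\le2\zeta,\qquad\text{so}\quad\|x_s-u_s\|\le\tfrac1{10}.
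\end{equation}

Consider a subgradient of $f$ of norm at most $\mu$. It is obtained by taking a convex combination of active gradients in each of the two maxima. Let $\alpha\in[0,1]$ be the weight of $t-2\Gamma\Sigma$. We examine its three components.

\emph{The $x$ component.} The function $\varphi_t$ has at $x$ a subgradient of norm at most $\mu+\gamma C_0\le\frac15$. Thus $\|x-x_t\|\le\frac25$, and $\|x\|\le10$. If $t=s\in\{1,\dots,J\}$, then~\eqref{eq:xs} gives $\|x-u_s\|\le\frac12$, and therefore
\begin{equation}\label{eq:open}
\Theta_s(x)=\Psi\big(2\|u_s\|^2-2\|x-u_s\|^2\big)=1 .
\end{equation}

\emph{The $t$ component.} Since $|\omega(r)|\le|r|$, we have $|\partial_t\psi_{r,i}|\le\|b'\|_\infty(2+\sqrt2\|x\|)\le A-2$. Hence $A|2\alpha-1|\le A-1$, and $0<\alpha<1$. Both terms of the last maximum are then active, which means that $t=\Gamma(z)\Sigma(z)$.

\emph{The $z$ component.} It equals $\mu z-\gamma\nabla_z(\Gamma B)-2A\alpha\nabla_z(\Gamma\Sigma)$. By~\eqref{eq:U}, $\|z\|\le R/2$, so $\Gamma=1$ near $z$. Let $\beta_s$ be the bracket multiplying $\Phi(z_s)$ in $B$. All terms of $\partial B/\partial z_s$ and $\partial\Sigma/\partial z_s$ are non-negative, and taking the inner product with $a_s$ gives
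\[
\mu(z_s+1)\ge\gamma\beta_s\Phi'(z_s).
\]
In particular, $z_s\ge-1$. On $[-1,2]$ we have $\gamma\Phi'\ge\gamma/5>3\mu$. Thus $\beta_s\ge1$ forces $z_s>2$. This applies whenever $z_s\ge1$ or $z_{s+1}\ge1$. Consequently, for some $j\in\{0,\dots,J\}$, we have $z_s>2$ for $1\le s\le j$ and $z_s<1$ for $s>j$. Then $t=\Sigma(z)=j+1$. If $j<J$, then~\eqref{eq:open} gives $\beta_{j+1}\ge1$, and so $z_{j+1}>2$, a contradiction. Hence $j=J$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We count the output as a last query, which changes $N$ by one, and we prove the two terms separately.

\emph{Scaling.} Replacing $f(w)$ by $\frac{\epsilon^2L_0}{\mu^2L}f\big(\frac{\mu L}{\epsilon L_0}w\big)$ turns the constant $L_0$ into $L$ and the tolerance $\mu$ into $\epsilon$. By Lemma~\ref{lem:geo}, on $\mathcal E$ the scaled function is admissible for $J=\lfloor c_1T\rfloor$, with $c_1>0$ a small absolute constant. Pieces may be repeated to make their number $m$. We thus work with~\eqref{eq:hard}.

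By~\eqref{eq:meaning} and Lemma~\ref{lem:geo}, a correct output on $\mathcal E$ satisfies $\|z\|\le R$ and $z_J>\frac12$. Call such a query \emph{final}. A final query occurs with probability at least $0.9\cdot\frac23=0.6$. By averaging, we may fix the random seed of the algorithm so that this remains true. Let $W=\lfloor c_2kd/\log n\rfloor\ge1$, where $c_2>0$ is small, and suppose that $N<WJ/2$. Then $Nk+1\le n^2$. We show that a final query has probability at most $0.3$.

\emph{No gate can be skipped.} Say that a query \emph{opens} gate $s$ if $\Theta_s(x)\ne0$. Let $f^{(s)}$ be $f$ with $a_s,\dots,a_J$ replaced by zero. The run of the algorithm on $f^{(s)}$ depends only on the vectors $v$ and on $a_1,\dots,a_{s-1}$. Given these, each $a_{s'}$ with $s'\ge s$ is uniform on the unit sphere of a space of dimension at least $d-J$. By the spherical cap bound, a given query of that run has $\|z\|\le R$ and $a_{s'}^\top z>\frac12$ with probability at most $e^{-(d-J)/(8R^2)}$. Since $R^2=\cO(J)$ and $J\le\sqrt n$, the union over $s$, $s'$, and all queries has probability at most $J^2Ne^{-(d-J)/(8R^2)}\le0.1$, if $C$ is large.

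Outside this event, suppose that the run on $f$ never opens gate $s$. Consider a query common to the runs on $f$ and on $f^{(s)}$. Either $\Gamma(z)=0$, or $z_{s'}\le\frac12$ for all $s'\ge s$. As $\Theta_s(x)=0$, the two functions take the same value in both cases. By induction the two runs coincide, and so they contain no final query.

\emph{Most gates are expensive.} Say that a query is a \emph{hit for $s$} if $|t-s|<q/2$ and the residue of $s$ is the only residue attaining $\max_{r,i}\psi_{r,i}(t,x)$. A query is a hit for at most one $s$.

Fix $s$, and condition on all the random vectors except $v_{s,1},\dots,v_{s,k}$. Run the algorithm on $f$ with $\Theta_s$ replaced by zero. If $|t-s|\ge q/2$, the answer does not involve $v_{s,1},\dots,v_{s,k}$. Otherwise, for $r\equiv s$, the quantity $\max_i\psi_{r,i}(t,x)$ is a known continuous non-increasing function of $\min_iv_{s,i}^\top x$, and the other residues have known values. A hit for $s$ therefore occurs exactly when this minimum is below a known threshold. In all cases, one round of Lemma~\ref{lem:one} determines the answer.

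This run makes the same queries as the true one, up to and including the first that opens gate $s$. By~\eqref{eq:gate} and Lemma~\ref{lem:one}, the probability that the true run opens gate $s$ and has fewer than $W$ hits for $s$ is at most $256c_2+Ne^{-d/32}\le0.1$. If all gates are opened, then, since $N<WJ/2$, this happens for more than $J/2$ indices $s$. By Markov's inequality, all gates are opened with probability at most $0.2$.

A final query thus has probability at most $0.1+0.2$, a contradiction. Hence $N\ge WJ/2$, which is of the order of $nm^{2/3}T/\log n$.

\emph{The term $nm$.} Take $k=m$ and $d=n$ in the setting of Lemma~\ref{lem:one}, and let
\[
f(x)=\tfrac12\|x\|^2+\max_i\,(-\sqrt m\,v_i^\top x),
\]
whose pieces have $1$-Lipschitz gradients. Each $\sqrt m\,v_i^\top u$ has mean $1$ and variance $(m+1)/n$. By Chebyshev's inequality, with probability at least $0.9$ all these numbers are within $\zeta$ of $1$ and all $\|v_i\|^2\le2$. Their mean $\|u\|^2$ is then within $\zeta$ of $1$ as well.

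From $f(x)\ge\frac12\|x-u\|^2-\frac12\|u\|^2$ we get $f(0)-\inf f\le1$. Comparing with $f(u)$ shows that the minimizer is within $2\sqrt\zeta$ of $u$. If $\chi(x)\le\frac14$, then~\eqref{eq:meaning} and strong convexity give $\|x-u\|\le\frac18+\frac14+2\sqrt\zeta\le\frac12$. Hence $2u^\top x>\frac14+\|x\|^2\ge\|x\|$. After scaling as before, the algorithm must find such a point with probability at least $0.6$. Lemma~\ref{lem:one}, with $\tau=\infty$ and $W=N$, shows that $N$ is at least a constant multiple of $nm/\log n$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The $n\epsilon^{-2}$ rate of full-low evaluation methods does not require a smooth objective. For a hidden maximum of $m$ smooth functions in high dimension, the kinks multiply the leading term by $m^{2/3}$, and no method can do better by more than a factor of order $\log n$.

The result has limitations. Unlike the smooth theorem of~\cite{BSV}, it is probabilistic, and the parameters use bounds on $m$, $L$, $\Delta$, and $G_0$. It does not cover every locally Lipschitz function. The FD step is polynomially small, so noise is not covered either. We count evaluations only, and computing centroids is expensive. In the max case, Lemma~\ref{lem:cut}(b) allows any point of $\mathcal C$ to be used instead. The constants have not been tuned, and we report no numerical tests.

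It remains to close the logarithmic gap and to determine the complexity when $m$ is comparable to $n$, where the \Low{} iterations dominate our bound.

\end{document}
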